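\documentclass{amsart}

\usepackage[utf8]{inputenc}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=black]{hyperref}

\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{remark}[definition]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title[Complemented subspaces of one-layer neural network spaces]{Complemented subspaces of one-layer neural network spaces via the bidisc algebra}
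\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we study the integral RKBS of one-layer ReLU$^k$ networks on a ball, a cube or any bounded Lipschitz domain of dimension at least two. We prove that it contains every finite-dimensional normed space as a complemented subspace, with constant at most $3$. As applications, it contains an RKHS that lies in no random feature space, and it has no direct decomposition into summands of uniformly finite cotype. The main step is the analogous theorem for the bidisc algebra, which therefore fails Grothendieck's theorem.
\end{abstract}
\maketitle

\section{Introduction}
An infinitely wide one-layer neural network is an integral of neurons against a measure on a parameter space $\Omega$. These functions form the space $\mathcal{F}_1$ of \citet{bach2017}, which \citet{bartolucci2023} placed among the Reproducing Kernel Banach Spaces (RKBSs) as the integral RKBS $\F_\sigma(\X,\Omega)$. If a distribution $\pi$ of neurons is fixed and the output weights are taken in $L^p(\pi)$, one obtains the smaller $p$-norm RKBS $\LL^p_\sigma(\pi)$. For $p=2$ this is the Reproducing Kernel Hilbert Space (RKHS) of a random feature model.

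\citet{shin2024} set out to find the building blocks of $\F_\sigma(\X,\Omega)$. They wrote it as an infinite sum of spaces $\LL^1_\sigma(\mu_i)$ and deduced that it contains finite sums of random feature RKHSs. Their sum is a quotient of a direct sum of $L^1$ spaces. Every Banach space is such a quotient, so the decomposition leaves open how much of the geometry of $L^1$ survives in the hypothesis space. It also leaves open whether the RKHSs obtained from random features are essentially the only ones available.

We address two questions:
\begin{itemize}
\item[(1)] Which finite-dimensional normed spaces occur, with uniform constants, as direct summands of the integral RKBS?
\item[(2)] Is every RKHS inside the integral RKBS contained in a random feature space $\LL^2_\sigma(\pi)$?
\end{itemize}
Question (2) asks whether a network ever has to adapt its neurons to the target in order to imitate a kernel method.

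For ReLU$^k$ networks on an interval, the integral RKBS is isomorphic to a space of measures, and the answer to (2) is yes. Both features disappear in dimension two. Our main result (Theorem \ref{thm:main}) applies to every convex body and every bounded Lipschitz domain in $\R^d$, $d\ge2$. It gives, for \emph{every} finite-dimensional normed space $B$, linear maps
\[
B\xrightarrow{\ U\ }\F_\sigma(\X,\Omega)\xrightarrow{\ V\ }B,\qquad VU=\id_B,\qquad \norm{U}\,\norm{V}\le3 .
\]
It follows that the answer to (2) is no (Theorem \ref{thm:rkhs}). For an RKHS of dimension $n$, the best distribution of neurons can lose a factor of order $\sqrt n$ in norm, and this order is the largest possible.

The proof goes through several complex variables. A chord of $\X$ determines a plane of frequencies in which the output weights may oscillate. Only the frequencies in two opposite quadrants affect the network on $\X$, and this connects the problem with the bidisc algebra. We prove that every finite-dimensional complex normed space is almost isometrically complemented in that algebra (Theorem \ref{thm:bidisc}). We first do so for a suitably weighted supremum norm, and then remove the weight by a martingale argument.

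\subsection{Related Work}
On the whole of $\R^d$, the norm of a ReLU$^k$ network is given, up to polynomial terms, by the total variation of a filtered Radon transform \citep{ongie2020,parhi2021}. On a bounded domain, \citet{siegel2023} identified the variation, Barron and Radon BV spaces with one another, and described them completely for $d=1$. \citet{ew2022} realized the Barron space as a quotient of a space of measures and determined it up to isomorphism in two special cases. We are not aware of a published description of its complemented subspaces on a ball of dimension $d\ge2$.

Each single network belongs to some $\LL^2_\sigma(\pi)$ \citep{emw2022,spek2022}. No one $\pi$ serves for all networks, because the Barron space is not separable \citep{ew2020}. That argument cannot settle question (2), since the RKHSs involved are separable. \citet{scholpple2023} study the opposite inclusion, of an integral RKBS into an RKHS, and \citet{he2026} compare $L^p$ ridge integral spaces with Sobolev spaces.

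\citet{bourgain1984} proved that the disc algebra satisfies Grothendieck's theorem and that its dual has cotype $2$. Whether these facts extend to the polydisc is a long-standing question, to which we know no earlier answer; see \citet{gamelin2001,pisier2012} for background. \citet{milne1972} showed that every complex Banach space is complemented in some uniform algebra, which is built from the given space. In our result the algebra is fixed and has two variables. Two of our tools are borrowed. Lemma \ref{lem:smooth} is the Fourier argument of \citet{barron1993} and \citet{klusowski2018}. The passage from a product of tori to rapidly increasing frequencies in Theorem \ref{thm:bidisc} follows the transference method of \citet{bourgain1983}.

\subsection{Organization}
Section 2 fixes the spaces and the class of domains. Section 3 treats the bidisc algebra and does not involve networks. Section 4 converts trigonometric polynomials into networks and into functionals on networks, and proves the main theorem. Section 5 contains the applications to inclusion relations, to direct decompositions and to Grothendieck's theorem.

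\section{Preliminaries and notations}
Spaces of networks are real, and spaces of functions on tori are complex unless stated otherwise. The letters $p,q$ denote conjugate indices, and $[N]=\{1,\dots,N\}$.

\subsection{Integral RKBS and $p$-norm RKBS}
Fix an integer $k\ge1$, a number $R>0$ and a compact set $\X\subset\{x\in\R^d:|x|<R\}$. Put
\[
\Omega=S^{d-1}\times[-R,R],\qquad \sigma(x,w)=(\theta\cdot x-b)_+^k\quad\text{for }w=(\theta,b)\in\Omega .
\]
We write $\mathcal M(\Omega)$ for the signed measures on $\Omega$, with the total variation norm, and $P(\Omega)$ for the probability measures.

\begin{definition}[\citealp{bartolucci2023,spek2022}]
The integral RKBS $\F=\F_\sigma(\X,\Omega)$ consists of the functions $f=\int\sigma(\cdot,w)\,d\mu(w)$ on $\X$ with $\mu\in\mathcal M(\Omega)$. Its norm is the infimum of $\norm{\mu}$ over all such representations. For $\pi\in P(\Omega)$, the $p$-norm RKBS $\LL^p_\sigma(\pi)$ consists of the functions $f=\int\sigma(\cdot,w)h(w)\,d\pi(w)$ on $\X$ with $h\in L^p(\pi)$. Its norm is the infimum of $\norm{h}_{L^p(\pi)}$.
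\end{definition}

Let $\pi_0$ be the uniform distribution on $\Omega$ and put $\LL=\LL^1_\sigma(\pi_0)$. This space is separable and $\norm f_\F\le\norm f_\LL$. It can be taken as one of the summands in Theorem 4.4 of \citet{shin2024}.

\begin{lemma}\label{lem:smooth}
Every function that is smooth near $\X$ belongs to $\LL$. If smooth functions $h_\delta$ tend to $0$ with all derivatives, locally uniformly on an open set containing $\X$, then $\norm{h_\delta}_\LL\to0$.
\end{lemma}
\begin{proof}
For $-R<b<-\max_\X|x|$, the neuron is the polynomial $(\theta\cdot x-b)^k$ on $\X$. The positive multiples of these $(\theta,b)$ fill an open subset of $\R^{d+1}$, so these polynomials span all polynomials of degree at most $k$. Their averages against densities form a dense subspace of this finite-dimensional space, hence all of it. Thus $\LL$ contains the polynomials of degree at most $k$.

For $|s|\le R$, Taylor's formula gives
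\[
e^{i\lambda s}=e^{-i\lambda R}\sum_{j=0}^k\frac{(i\lambda)^j}{j!}(s+R)^j+\frac{(i\lambda)^{k+1}}{k!}\int_{-R}^Re^{i\lambda b}(s-b)_+^k\,db .
\]
Insert this, with $s=\theta\cdot x$, in the Fourier inversion formula written in polar coordinates, and take real parts. We obtain $\norm h_\LL\le C\int(1+|\zeta|)^{k+1}|\hat h(\zeta)|\,d\zeta$ for $h\in C_c^\infty(\R^d)$. Both assertions follow after multiplication by a fixed cutoff function.
\end{proof}

\begin{definition}\label{def:adm}
The set $\X$ is \textbf{admissible} if $d\ge2$ and there are points $u_1\ne u_2$ such that
\begin{enumerate}
\item the line through $u_1$ and $u_2$ meets $\X$ only within the segment $[u_1,u_2]$;
\item all points of the open segment that are close enough to $u_1$ or to $u_2$ are interior points of $\X$.
\end{enumerate}
\end{definition}

For $d\ge2$, a convex body is admissible: take any chord through an interior point. The closure of a bounded Lipschitz domain is also admissible. Indeed, by Rademacher's theorem and the area formula, almost every line in a given direction meets the boundary only at points with a tangent plane transversal to the line. Take such a line through the interior, and let $u_1,u_2$ be its first and last points in $\X$.

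\subsection{Functions on tori}
Integrals over a torus are taken with respect to normalized Haar measure unless another measure is shown. The \emph{frequencies} of a function are the indices of its nonzero Fourier coefficients. A \emph{Fej\'er operator} is convolution with a product of Fej\'er kernels. Its kernel is a nonnegative even trigonometric polynomial of integral $1$, and these operators converge strongly to the identity on continuous functions. We also use Weyl's criterion: if all nontrivial Fourier coefficients of a sequence of probability measures tend to $0$, then the measures converge weakly to Haar measure.

The \emph{bidisc algebra} $\A$ is the space of $g\in C(\T^2)$ whose frequencies lie in $\Z_+^2=\{n:n_1,n_2\ge0\}$. Its elements extend continuously to the closed bidisc and holomorphically to the open one. For a positive $W\in C(\T^2)$, we put $\norm g_W=\max_{\T^2}W|g|$ and write $\A_W$ for $\A$ with this norm.

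\section{The bidisc algebra}

\subsection{Weighted norms}
We first show that a weight can encode any norm. The weight is prescribed on the boundaries of finitely many analytic discs. Each disc tests one linear functional of a Taylor polynomial, and one further disc forces all these Taylor polynomials to be nearly equal.

\begin{lemma}\label{lem:weight}
Let $E$ be a finite-dimensional complex normed space and $\varepsilon>0$. There are a real trigonometric polynomial $\varphi$ on $\T^2$ and, for $W=e^\varphi$, linear maps $J_0:E\to\A_W$ and $S_0:\A_W\to E$ such that
\[
S_0J_0=\id_E,\qquad\norm{J_0}\le1,\qquad\norm{S_0}\le1+\varepsilon .
\]
\end{lemma}
\begin{proof}
It suffices to obtain $\norm{J_0}\norm{S_0}\le1+O(\varepsilon)$ for a positive continuous $W$. We can then approximate $\log W$ uniformly, rescale the maps and decrease $\varepsilon$.

\emph{Step 1: the norm in terms of Taylor coefficients.} Identify $E$ with the polynomials of degree less than $m=\dim E$. For functions holomorphic near $0$, write $g\equiv h$ if $z^m$ divides $g-h$, and let $\langle g\rangle$ be the coefficient of $z^{m-1}$ in $g$. Every functional on $E$ has the form $a\mapsto\langle ca\rangle$ for a polynomial $c$. Those with $c(0)\ne0$ are dense, and such a $c$ is congruent to the exponential of a polynomial. After changing the norm by a factor of at most $1+\varepsilon$, we may therefore assume that
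\begin{equation}\label{eq:norm}
\norm a=\max_{v\in[N]}|\langle c_va\rangle|,
\end{equation}
where $c_1,\dots,c_N$ are entire functions without zeros.

Let $h_{v,a}$ be the Taylor polynomial of $c_va$ of degree $m-1$. Replace $c_v(z)$ by $c_v(\varrho z)$, and change the identification of $E$ by replacing $a(z)$ with $\varrho^{1-m}a(\varrho z)$. This multiplies the coefficient of $z^j$ in $c_va$ by $\varrho^{j+1-m}$, so it preserves \eqref{eq:norm}. Taking $\varrho$ large, we may assume that
\[
|h_{v,a}|\le(1+\varepsilon)\norm a\quad\text{on }\T\qquad(v\in[N],\ a\in E).
\]
Fix $\kappa>0$ so small that $\kappa\le|c_v|$ and $\kappa|a|\le\norm a$ on $\T$ for all $v$ and $a$.

\emph{Step 2: the discs.} Choose $r\in(0,1)$ with $r^{1-N}\le1+\varepsilon$. The Blaschke products
\[
b_\pm(z)=\frac{r\pm z^m}{1\pm rz^m}\qquad\text{satisfy}\qquad b_+-b_-=\frac{2(1-r^2)z^m}{1-r^2z^{2m}} .
\]
Since $h_{v,a}/c_v\equiv a$, the function
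\[
s_{v,a}=\frac{h_{v,a}/c_v-a}{b_+-b_-}
\]
is entire. It depends linearly on $a$.

Let $\lambda\in\T\setminus\{1\}$ be close to $1$, and regard $\lambda b_+-b_-$ as a function of $z^m$. It has no zero on $\T$. By Rouch\'e's theorem it has a zero $\eta(\lambda)$ in the open disc, and $\eta(\lambda)\to0$ as $\lambda\to1$. Also $\eta(\lambda)\ne0$, because the value at $0$ is $(\lambda-1)r$. Choose distinct $\lambda_1,\dots,\lambda_N\in\T\setminus\{1\}$ so close to $1$ that, with $\eta_v=\eta(\lambda_v)$,
\begin{equation}\label{eq:lambda}
|\lambda_v-1|\,|c_vs_{v,a}|\le\varepsilon\norm a\qquad\text{and}\qquad 2|\eta_v|\,|c_v|\le\varepsilon\kappa\qquad\text{on }\T .
\end{equation}
The curves
\[
\gamma_0=\{(z,b_-(z)):z\in\T\},\qquad\gamma_v=\{(z,\lambda_vb_+(z)):z\in\T\}\quad(v\in[N])
\]
are pairwise disjoint compact subsets of $\T^2$.

\emph{Step 3: the map $J_0$ and the weight.} Define $J_0a\in\A$ by
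\[
J_0a(z_1,z_2)=b_+(z_1)^{N-1}a(z_1)+\bigl(z_2-b_-(z_1)\bigr)\sum_{v=1}^Ns_{v,a}(z_1)\prod_{u\ne v}\frac{z_2-\lambda_ub_+(z_1)}{\lambda_v-\lambda_u}.
\]
Its restrictions to the curves are
\[
J_0a=b_+^{N-1}a\quad\text{on }\gamma_0,\qquad
J_0a=b_+^{N-1}\Bigl(\frac{h_{v,a}}{c_v}+(\lambda_v-1)b_+s_{v,a}\Bigr)\quad\text{on }\gamma_v .
\]
By Tietze's theorem there is a positive $W_0\in C(\T^2)$ equal to $\kappa$ on $\gamma_0$ and to $|c_v(z_1)|$ on $\gamma_v$. The function $\Phi=\sup_{\norm a\le1}|J_0a|$ is continuous, and \eqref{eq:lambda} gives $W_0\Phi\le1+2\varepsilon$ on all the curves. Hence
\[
W=\min\{W_0,(1+2\varepsilon)/\Phi\}
\]
is positive and continuous, agrees with $W_0$ on the curves, and satisfies $\norm{J_0a}_W\le(1+2\varepsilon)\norm a$.

\emph{Step 4: the map $S_0$.} For $g\in\A$, put $g_0(z)=g(z,b_-(z))$ and $g_v(z)=g(z,\lambda_vb_+(z))$. These functions belong to the disc algebra. Let $S_0g$ be the element of $E$ with $S_0g\equiv r^{1-N}g_0$. Since $b_+\equiv r$, we have $S_0J_0=\id_E$.

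Suppose that $\norm g_W\le1$. On $\T$ we then have $|c_vg_v|\le1$ and $|g_0|,|g_v|\le1/\kappa$. The functions $g_0$ and $g_v$ agree at the $m$ distinct roots of $z^m=\eta_v$. Therefore
\[
g_0-g_v=\frac{z^m-\eta_v}{1-\bar\eta_vz^m}\,h\equiv-\eta_vh
\]
for some $h$ in the disc algebra with $|h|\le2/\kappa$. Cauchy's estimate and \eqref{eq:lambda} give
\[
|\langle c_vg_0\rangle|\le|\langle c_vg_v\rangle|+|\eta_v|\,|\langle c_vh\rangle|\le1+\varepsilon .
\]
By \eqref{eq:norm}, $\norm{S_0}\le(1+\varepsilon)^2$.
\end{proof}

\subsection{Removing the weight}
We next trade the weight for additional variables. Let $G=\T^2\times\T^2$, with points $t=(z,\omega)$ and characters $z^n\omega^l$, where $n,l\in\Z^2$. Order pairs of integers lexicographically, comparing first entries first, and put
\[
\Lambda=\{(n,l):(l_1,n_1)\ge(0,0)\text{ and }(l_2,n_2)\ge(0,0)\}.
\]
A frequency on $G^L$ is a list of $L$ blocks $(n,l)$. Its \emph{leading block} is its last nonzero block, or $0$ if there is none. Let $\mathcal C_L$ be the space of $f\in C(G^L)$ all of whose frequencies have their leading block in $\Lambda\cup-\Lambda$, with the supremum norm.

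\begin{lemma}\label{lem:remove}
Let $W=e^\varphi$ for a real trigonometric polynomial $\varphi$ on $\T^2$, and let $L\ge1$. There are linear maps $J_L:\A\to\mathcal C_L$ and $T_L:\mathcal C_L\to C(\T^2)$ with $T_LJ_Lg=g$ and the following properties.
\begin{enumerate}
\item $\norm{J_Lg}_\infty\le\norm g_W$. Every frequency of $J_Lg$ has a leading block $(n,l)\in\Lambda$ with $l=(1,0)$ or $l=(0,1)$.
\item $\norm{T_Lf}_W\le\norm f_\infty$. If all leading blocks of $f$ lie in $-\Lambda$, then $T_Lf=0$.
\item $|\widehat{T_Lf}(n)|\le L^{-1/2}\norm{1/W}_\infty\norm f_\infty$ for all $n\notin\Z_+^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $i=1,2$, let $\A_i$ be the algebra of functions in $C(\T^2)$ whose frequencies satisfy $n_i\ge0$. Put
\[
O_i(z)=\exp\Bigl(\sum_{n_i=0}\hat\varphi(n)z^n+2\sum_{n_i>0}\hat\varphi(n)z^n\Bigr).
\]
Then $O_i$ and $1/O_i$ belong to $\A_i$, and $|O_1|=|O_2|=W$.

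\emph{Step 1: the map $J_L$.} For $g\in\A$ define, on $G$,
\[
F_g=\tfrac12\,g(z)\bigl(O_2(z)\omega_1+O_1(z)\omega_2\bigr),\qquad\chi=1-\frac{|O_2(z)\omega_1+O_1(z)\omega_2|}{2W(z)} .
\]
Since $gO_i\in\A_i$, the frequencies of $F_g$ lie in $\Lambda$ and have $l=(1,0)$ or $(0,1)$. Moreover $0\le\chi\le1$ and $|F_g|\le(1-\chi)\norm g_W$. Put
\[
J_Lg(t_1,\dots,t_L)=\sum_{j=1}^L\chi(t_1)\cdots\chi(t_{j-1})F_g(t_j).
\]
The leading block of each frequency of the $j$-th term is a frequency of $F_g$. The sum $\sum_j\chi(t_1)\cdots\chi(t_{j-1})(1-\chi(t_j))$ telescopes to at most $1$. This proves (1).

\emph{Step 2: a measure on the common zero set.} Let $\rho$ be the distribution on $G$ of the point
\[
\Bigl(z,\ \frac{sO_1(z)}{W(z)},\ -\frac{sO_2(z)}{W(z)}\Bigr),
\]
where $z\in\T^2$ and $s\in\T$ are independent and uniform. On the support of $\rho$ we have $F_g=0$ and $\chi=1$. We claim that
\begin{equation}\label{eq:rep}
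\int z^n\omega^l\,d\rho=0\qquad\text{for all nonzero }(n,l)\in\Lambda\cup-\Lambda .
\end{equation}
For such a frequency, $l_1$ and $l_2$ do not have opposite signs. If $l\ne0$, then $l_1+l_2\ne0$ and the integral over $s$ vanishes. If $l=0$, then $n\neq0$ and the integral over $z$ vanishes.

\emph{Step 3: averaging a martingale.} Let $f\in\mathcal C_L$. Let $f_j(t_1,\dots,t_j)$ be the Haar integral of $f$ over $t_{j+1},\dots,t_L$, and put $d_j=f_j-f_{j-1}$. As a function of $t_j$, the difference $d_j$ has only nonzero frequencies in $\Lambda\cup-\Lambda$. By \eqref{eq:rep} and Fej\'er approximation, $\int d_j\,d\rho(t_j)=0$ for all $t_1,\dots,t_{j-1}$. Thus $(f_j)$ is also a martingale for the measure $\rho^{\otimes L}$, and orthogonality gives
\begin{equation}\label{eq:energy}
\sum_{j=1}^L\norm{d_j}^2_{L^2(\rho^{\otimes j})}\le\norm f_\infty^2 .
\end{equation}
Define a function on $G$ by
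\[
\mathcal Ef(t)=\frac1L\sum_{j=1}^L\int f_j(t_1,\dots,t_{j-1},t)\,d\rho(t_1)\cdots d\rho(t_{j-1}).
\]
It is continuous, its frequencies lie in $\Lambda\cup-\Lambda$, and $\norm{\mathcal Ef}_\infty\le\norm f_\infty$. Replacing $f_j$ by $d_j$ in this formula changes it only by a constant $c$. Hence, by Jensen's inequality and \eqref{eq:energy},
\begin{equation}\label{eq:flat}
\norm{\mathcal Ef-c}_{L^2(\rho)}\le\frac1L\sum_{j=1}^L\norm{d_j}_{L^2(\rho^{\otimes j})}\le L^{-1/2}\norm f_\infty .
\end{equation}

\emph{Step 4: the map $T_L$.} For $F\in C(G)$, put $\Pi F(z,\omega)=\int_\T F(z,s\omega)\bar s\,ds$. The operator $\Pi$ retains the frequencies with $l_1+l_2=1$, so it kills constants. It is a contraction in the supremum norm. It is also a contraction in $L^2(\rho)$, because $\rho$ is invariant under $\omega\mapsto s\omega$.

A frequency in $\Lambda\cup-\Lambda$ with $l_1+l_2=1$ has either $l=(1,0)$ and $n_2\ge0$, or $l=(0,1)$ and $n_1\ge0$. Since $1/O_i\in\A_i$, there are unique $g_1\in\A_1$ and $g_2\in\A_2$ with
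\[
\Pi\mathcal Ef=g_2O_2\omega_1+g_1O_1\omega_2 .
\]
Put $T_Lf=g_1+g_2$. Maximizing over $\omega$ gives $W(|g_1|+|g_2|)\le\norm f_\infty$. If all leading blocks of $f$ lie in $-\Lambda$, then so do the frequencies of $\mathcal Ef$, and $\Pi\mathcal Ef=0$. This proves (2).

On the support of $\rho$ we have $|\Pi\mathcal Ef|=W|g_1-g_2|$. So \eqref{eq:flat} yields
\[
\norm{W(g_1-g_2)}_{L^2(\T^2)}\le L^{-1/2}\norm f_\infty .
\]
If $n\notin\Z_+^2$, one of $\hat g_1(n)$ and $\hat g_2(n)$ vanishes. Then $|\widehat{T_Lf}(n)|=|\hat g_1(n)-\hat g_2(n)|$, and (3) follows.

Finally, let $f=J_Lg$. Then $f_j$ is the sum of the first $j$ terms of $J_Lg$. It equals $F_g(t_j)$ when $t_1,\dots,t_{j-1}$ lie in the support of $\rho$. Thus $\mathcal Ef=F_g$ and $g_1=g_2=g/2$, so $T_LJ_Lg=g$.
\end{proof}

\subsection{Return to two variables}
Call a trigonometric polynomial on $\T^2$ \emph{mixed} if all its frequencies satisfy $n_1n_2<0$. We state the result of this section in the form needed for networks.

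\begin{theorem}\label{thm:bidisc}
Let $E$ be a finite-dimensional complex normed space and $\varepsilon>0$. There are trigonometric polynomials $Q_a$ and $P_e$ on $\T^2$, depending linearly on $a\in E$ and $e\in E^*$, with the following properties.
\begin{enumerate}
\item $\norm{Q_a}_\infty\le\norm a$, and every frequency of $Q_a$ satisfies $0<\min(n_1,n_2)\le\varepsilon\max(n_1,n_2)$.
\item For each $e$ there is a mixed polynomial $P'$ with $\norm{P_e+P'}_{L^1}\le(1+\varepsilon)\norm e$.
\item $\int P_eQ_a=e(a)$ and $\int P_e\overline{Q_a}=0$.
\end{enumerate}
In particular, there are linear maps $J:E\to\A$ and $S:\A\to E$ with $SJ=\id_E$ and $\norm J\norm S\le1+\varepsilon$.
\end{theorem}
\begin{proof}
Let $\eta>0$ be small, and take $W,J_0,S_0$ from Lemma \ref{lem:weight} with $\eta$ in place of $\varepsilon$. Choose a Fej\'er operator $K$ on $\T^2$ such that
\[
W\cdot K(1/W)\le1+\eta,\qquad\norm{S_0KJ_0-\id_E}\le\eta .
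\]
By positivity, $\norm{Kg}_W\le(1+\eta)\norm g_W$ for $g\in C(\T^2)$. Let $K_+g$ be the part of $Kg$ with frequencies in $\Z_+^2$. The polynomial $(K-K_+)T_Lf$ has a bounded number of coefficients, and each is $O(L^{-1/2})\norm f_\infty$ by Lemma \ref{lem:remove}(3). We may thus fix $L$ so large that
\[
S_1=S_0K_+T_L:\mathcal C_L\to E
\]
has norm at most $(1+\eta)(1+2\eta)$. The map $J_1=J_LJ_0$ is a contraction, and $S_1J_1=S_0KJ_0$.

Choose a Fej\'er operator $K'$ on $G^L$ such that $C=S_1K'K'J_1$ satisfies $\norm{C-\id_E}\le2\eta$. Put $\tilde Q_a=K'J_1a$. Let $\tilde P_e$ be the unique trigonometric polynomial in $\mathcal C_L$ such that
\[
\int\tilde P_ef=e(S_1K'f)\qquad(f\in\mathcal C_L).
\]
Then $\int\tilde P_e\tilde Q_a=e(Ca)$. The integral of $\tilde P_e$ against the conjugate of $\tilde Q_a$ vanishes by Lemma \ref{lem:remove}(1) and (2). By the Hahn--Banach theorem, $e\circ S_1$ is given by a measure $\mu$ on $G^L$ with $\norm\mu\le\norm{S_1}\norm e$. The polynomial $K'\mu$ has $L^1$ norm at most $\norm\mu$. It differs from $\tilde P_e$ only at frequencies whose leading block is outside $\Lambda\cup-\Lambda$. All these polynomials have their frequencies in one finite symmetric set, determined by $K'$.

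For a positive integer $M$ and a frequency $\mathbf n=(n^j,l^j)_{j\in[L]}$, put
\begin{align*}
\alpha(\mathbf n)&=\sum_{j=1}^LM^{4(j-1)}\bigl(M^3l_1^j+M^2n_1^j+Ml_2^j+n_2^j\bigr),\\
\beta(\mathbf n)&=\sum_{j=1}^LM^{4(j-1)}\bigl(M^3l_2^j+M^2n_2^j+Ml_1^j+n_1^j\bigr).
\end{align*}
Let $\vartheta_M:\T^2\to G^L$ be the homomorphism that pulls the character $\mathbf n$ back to $z_1^{\alpha(\mathbf n)}z_2^{\beta(\mathbf n)}$. Fix $\mathbf n\ne0$, with leading block $(n,l)$. For large $M$, the signs of $\alpha$ and $\beta$ are those of the first nonzero entries of $(l_1,n_1,l_2,n_2)$ and $(l_2,n_2,l_1,n_1)$, respectively. In particular, both are nonzero, and:
\begin{itemize}
\item if $(n,l)\in\Lambda$, then $\alpha,\beta>0$;
\item if $(n,l)\notin\Lambda\cup-\Lambda$, then $\alpha\beta<0$;
\item if $l=(1,0)$, then $\beta/\alpha\to0$, and if $l=(0,1)$, then $\alpha/\beta\to0$.
\end{itemize}
For large $M$, composition with $\vartheta_M$ therefore preserves the integrals of products of two of our polynomials. It does not increase supremum norms. By Weyl's criterion, $\norm{P\circ\vartheta_M}_{L^1}\to\norm P_{L^1}$, and the convergence is uniform on bounded subsets of a finite-dimensional space of polynomials. Consequently, for small $\eta$ and large $M$, the polynomials
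\[
Q_a=\tilde Q_a\circ\vartheta_M,\qquad P_e=\tilde P_{e\circ C^{-1}}\circ\vartheta_M
\]
satisfy (1)--(3).

For the last assertion, put $Ja=Q_a$ and define $S$ by $e(Sg)=\int P_eg$. A mixed polynomial has integral $0$ against every $g\in\A$, so (2) gives $\norm S\le1+\varepsilon$.
\end{proof}

\section{Main Results}

\subsection{From trigonometric polynomials to networks}
Let $\X$ be admissible, with $u_1,u_2$ as in Definition \ref{def:adm}. Since $d\ge2$, after a rotation both points lie in a hyperplane $H=\{x_d=c_0\}$, where $|c_0|<R$. We write $x=(x',c_0+t)$, use $(x',t)$ as coordinates, and put $\bar x=(x',1)\in\R^d$. Define the closed cone
\[
\Gamma=\{\tau\bar x:\tau\in\R,\ x\in\X\cap H\}.
\]
For $0<\delta\le1$, $y\in\R^d$ and a real Schwartz function $\psi$ on $\R^d$, put
\[
N_{\delta,y}(x)=(t-\delta\,y\cdot\bar x)_+^k,\qquad U_\delta\psi=\int_{\R^d}N_{\delta,y}\,\psi(y)\,dy .
\]
For small $\delta$, this is a network concentrated on hyperplanes near $H$. The next lemma shows that frequencies of $\psi$ outside $\Gamma$ have almost no effect on $\X$.

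\begin{lemma}\label{lem:synthesis}
The function $U_\delta\psi$ is smooth on $\R^d$, and
\begin{enumerate}
\item $\limsup_{\delta\to0}\norm{U_\delta\psi}_\LL\le\norm\psi_{L^1(\R^d)}$;
\item if $\hat\psi$ has compact support disjoint from $\Gamma$, then $\norm{U_\delta\psi}_\LL\to0$ as $\delta\to0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $y=(y',y_d)$. A change of variables gives $U_\delta\psi(x',t)=\delta^kh(x',t/\delta)$, where
\begin{equation}\label{eq:h}
h(x',t)=\int_{\R^d}(t-y\cdot\bar x)_+^k\psi(y)\,dy=\int_{\R^{d-1}}\int_0^\infty s^k\,\psi(y',t-y'\cdot x'-s)\,ds\,dy' .
\end{equation}
Differentiation under the last integral shows that $h$ is smooth.

(1) Put $\nu(y)=(1+\delta^2|y'|^2)^{1/2}$. Then $N_{\delta,y}$ is $\nu(y)^k$ times the neuron with parameter
\[
w(y)=\nu(y)^{-1}\bigl((-\delta y',1),\,c_0+\delta y_d\bigr).
\]
The map $w$ is a diffeomorphism onto an open subset of $S^{d-1}\times\R$. Hence the part of $U_\delta\psi$ coming from $w^{-1}(\Omega)$ is represented by a density with respect to $\pi_0$. Its norm is at most $\int\nu^k|\psi|$, which tends to $\norm\psi_{L^1}$. The remaining $y$ satisfy $|y_d|\ge(R-|c_0|)/\delta$. For them, $N_{\delta,y}$ is on $\X$ a polynomial of degree at most $k$, possibly zero, with coefficients $O((1+|y|)^k)$. Their contribution is a polynomial whose coefficients tend to $0$, and Lemma \ref{lem:smooth} applies.

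(2) The image of $\psi(y)\,dy$ under $y\mapsto y\cdot\bar x$ has Fourier transform $\tau\mapsto\hat\psi(\tau\bar x)$. By compactness, this vanishes identically for all $x'$ in an open set $O'$ containing $\{x':x\in\X\cap H\}$. So $h=0$ on $O'\times\R$.

Next let $x'$ be bounded and $t<0$. The argument $y$ of $\psi$ in the last integral of \eqref{eq:h} satisfies $|t|+s\le|y_d|+|y'||x'|$. Therefore $h$ and all its derivatives decay faster than every power of $|t|$ as $t\to-\infty$. Since $0\in\Gamma$, the function $\hat\psi$ vanishes near $0$, and all moments of $\psi$ vanish. We may thus replace $\int_0^\infty$ by $-\int_{-\infty}^0$ in \eqref{eq:h}, which gives the same decay as $t\to+\infty$.

It follows that $U_\delta\psi\to0$ with all derivatives, locally uniformly on $(O'\times\R)\cup\{t\ne0\}$. This open set contains $\X$, and Lemma \ref{lem:smooth} completes the proof.
\end{proof}

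The vectors $\bar u_1,\bar u_2$ are linearly independent. For $y\in\R^d$ and $n\in\Z^2$, put
\[
\Theta(y)=(e^{iy\cdot\bar u_1},e^{iy\cdot\bar u_2})\in\T^2,\qquad\xi_n=n_1\bar u_1+n_2\bar u_2,\qquad\tau_n=n_1+n_2,
\]
so that $\Theta(y)^n=e^{i\xi_n\cdot y}$. If $\tau_n\ne0$, then $\xi_n=\tau_n\bar x_n$ for the point $x_n=(n_1u_1+n_2u_2)/\tau_n$. If $n_1n_2<0$, then either $x_n$ lies on the line through $u_1,u_2$ but outside $[u_1,u_2]$, or $\tau_n=0\ne\xi_n$. In both cases we get
\begin{equation}\label{eq:hidden}
\xi_n\notin\Gamma\qquad\text{whenever }n_1n_2<0 .
\end{equation}

To construct functionals, fix an even function $\chi\in C_c^\infty(\R)$ of the form $\chi(s)=\int e^{i\eta s}\,dm(\eta)$, where $m$ is a probability measure. A normalized convolution square of a real even bump function has this form.

\begin{lemma}\label{lem:analysis}
Let $\Sigma\subset\{n:n_1n_2>0\}$ be a finite symmetric set such that $x_n$ is an interior point of $\X$ for all $n\in\Sigma$, and let $D>0$. For all small $\delta$, each real trigonometric polynomial $Q$ with frequencies in $\Sigma$ determines, linearly, a signed measure $\lambda_Q$ on $\X$ such that
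\[
\Bigl|\int f\,d\lambda_Q\Bigr|\le\norm Q_\infty\norm f_\F\quad(f\in\F),\qquad
\int N_{\delta,y}\,d\lambda_Q=\sum_{n\in\Sigma}\hat Q(n)e^{i\xi_n\cdot y}\chi(\xi_n\cdot y/D).
\]
\end{lemma}
\begin{proof}
Put $\zeta(s)=e^{is}\chi(s/D)$ and define
\[
\int f\,d\lambda_Q=\frac{(-1)^{k+1}}{k!\,\delta^k}\sum_{n\in\Sigma}\hat Q(n)\int_\R f(x_n',\delta s)\,\frac{d^{k+1}}{ds^{k+1}}\zeta(\tau_ns)\,ds .
\]
For small $\delta$, only points of $\X$ occur. The terms for $n$ and $-n$ are conjugate, so $\lambda_Q$ is real. It annihilates polynomials of degree at most $k$, and also functions that do not depend on $t$.

We have $N_{\delta,y}(x_n',\delta s)=\delta^k(s-y\cdot\bar x_n)_+^k$. Integration by parts therefore gives
\[
\int N_{\delta,y}\,d\lambda_Q=\sum_{n\in\Sigma}\hat Q(n)\zeta(\xi_n\cdot y)=\int Q\bigl(\Theta((1+\eta/D)y)\bigr)\,dm(\eta).
\]
This is the required formula, and its modulus is at most $\norm Q_\infty$ for every $y\in\R^d$.

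Now take any $w=(\theta,b)\in\Omega$. If $\theta_d=0$, then $\sigma(\cdot,w)$ does not depend on $t$. Otherwise $\sigma(x,w)=|\theta_d|^k(\pm(t-\delta y\cdot\bar x))_+^k$ for some $y$. Since $(-s)_+^k=(-s)^k+(-1)^{k+1}s_+^k$, this equals $\pm|\theta_d|^kN_{\delta,y}$ up to a polynomial of degree at most $k$. In either case $|\int\sigma(\cdot,w)\,d\lambda_Q|\le\norm Q_\infty$, and Fubini's theorem gives the bound on $\F$.
\end{proof}

\subsection{Complemented subspaces of the integral RKBS}
We can now answer question (1).

\begin{theorem}\label{thm:main}
Let $\X$ be admissible and $k\ge1$. For every finite-dimensional real normed space $B$, there are linear maps $U:B\to\LL^1_\sigma(\pi_0)$ and $V:\F_\sigma(\X,\Omega)\to B$ such that
\[
VU=\id_B,\qquad\norm U\le3,\qquad\norm V\le1 .
\]
The functions in the range of $U$ are restrictions of smooth functions on $\R^d$, and $Vf$ depends only on the values of $f$ at finitely many points of $\X$.
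\end{theorem}
\begin{proof}
Take $\varepsilon>0$ so small that $x_n$ is an interior point of $\X$ whenever $0<\min(n_1,n_2)\le\varepsilon\max(n_1,n_2)$. This is possible by Definition \ref{def:adm}(2).

Let $E$ be the complex space of real-linear maps $a:B\to\mathbb C$, with the operator norm. It contains $B^*$ isometrically. Each $e\in B$ defines a functional $a\mapsto a(e)$ on $E$ of norm at most $\norm e$. Apply Theorem \ref{thm:bidisc} and put
\[
\mathsf P_e=2\operatorname{Re}P_e\quad(e\in B),\qquad\mathsf Q_a=\operatorname{Re}Q_a\quad(a\in B^*).
\]
Then $\int\mathsf P_e\mathsf Q_a=a(e)$ and $\norm{\mathsf Q_a}_\infty\le\norm a$. The frequencies of all $\mathsf Q_a$ lie in a set $\Sigma$ as in Lemma \ref{lem:analysis}. Choose unit vectors $e_1,\dots,e_N\in B$ whose convex hull contains the ball of radius $(1+\varepsilon)^{-1}$. There are real mixed polynomials $\mathsf P'_v$ such that
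\[
\norm{\mathsf P_{e_v}+\mathsf P'_v}_{L^1}\le2+2\varepsilon\qquad(v\in[N]).
\]

Fix a Schwartz function $\phi\ge0$ on $\R^d$ with integral $1$ and with $\hat\phi$ supported in the unit ball. For $T>0$, put $\phi_T(y)=T^{-d}\phi(y/T)$. For a real trigonometric polynomial $P$, put $\psi_P=(P\circ\Theta)\,\phi_T$. Since $\xi_n\ne0$ for $n\ne0$, the image of $\phi_T(y)\,dy$ under $\Theta$ converges to Haar measure as $T\to\infty$. Also, $\hat\psi_P$ is supported within distance $1/T$ of the points $\xi_n$, where $n$ runs over the frequencies of $P$. In view of \eqref{eq:hidden}, we can fix $T$ so large that
\begin{itemize}
\item $\norm{\psi_{\mathsf P_{e_v}+\mathsf P'_v}}_{L^1(\R^d)}\le2+3\varepsilon$ for all $v$;
\item the Fourier transform of each $\psi_{\mathsf P'_v}$ has compact support disjoint from $\Gamma$;
\item $|\int\psi_{\mathsf P_e}\,(\mathsf Q_a\circ\Theta)\,dy-a(e)|\le\varepsilon\norm a\norm e$ for all $e\in B$ and $a\in B^*$.
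\end{itemize}

Define $U'$ and $V'$ by
\[
U'e=U_\delta\psi_{\mathsf P_e},\qquad a(V'f)=\int f\,d\lambda_{\mathsf Q_a}\quad(a\in B^*).
\]
By Lemma \ref{lem:analysis}, $\norm{V'}\le1$ and
\[
a(V'U'e)=\int\psi_{\mathsf P_e}(y)\sum_{n\in\Sigma}\widehat{\mathsf Q_a}(n)e^{i\xi_n\cdot y}\chi(\xi_n\cdot y/D)\,dy .
\]
The right side does not depend on $\delta$. By dominated convergence we can fix $D$ so large that $\norm{V'U'-\id_B}\le2\varepsilon$. We choose $\delta$ last. Since
\[
U'e_v=U_\delta\psi_{\mathsf P_{e_v}+\mathsf P'_v}-U_\delta\psi_{\mathsf P'_v},
\]
the two parts of Lemma \ref{lem:synthesis} give $\norm{U'e_v}_\LL\le2+4\varepsilon$ for all $v$ when $\delta$ is small. Thus $\norm{U'}\le(1+\varepsilon)(2+4\varepsilon)$.

The unit ball of $\F$ is bounded and equicontinuous on $\X$. Hence the Riemann sums of the integrals defining $V'$ converge to $V'$ in operator norm. After a slight rescaling, one of them gives a map $V$ that uses finitely many points and satisfies $\norm V\le1$ and $\norm{VU'-\id_B}\le3\varepsilon$. Put $U=U'(VU')^{-1}$. Then $VU=\id_B$ and
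\[
\norm U\le\frac{(1+\varepsilon)(2+4\varepsilon)}{1-3\varepsilon}\le3
\]
for small $\varepsilon$.
\end{proof}

\begin{remark}
The theorem gives $\norm e\le\norm{Ue}_\F\le\norm{Ue}_\LL\le3\norm e$, and $UV$ is a projection of norm at most $3$ in both $\F$ and $\LL$. The constant does not depend on $B$, $d$, $k$ or $\X$. By the closed graph theorem, the same statement holds, with another constant independent of $B$, for every RKBS between $\LL$ and $\F$. This includes the Barron and Radon BV spaces of a bounded Lipschitz domain \citep{siegel2023}.
\end{remark}

\section{Application}

\subsection{Inclusion relations}
Proposition 5.1 of \citet{shin2024} places finite sums of random feature RKHSs inside $\F$. We show that these sums do not account for all RKHSs in $\F$, and we begin with a quantitative statement.

\begin{proposition}\label{prop:finite}
Let $\X$ be admissible. For every $n$ there is an $n$-dimensional RKHS $\HH_n$ of smooth functions on $\X$ such that
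\[
\norm f_{\HH_n}\le\norm f_\F\le\norm f_\LL\le3\norm f_{\HH_n}\qquad(f\in\HH_n),
\]
and such that, for all $\pi\in P(\Omega)$ and $1<p<\infty$,
\[
\sup\bigl\{\norm f_{\LL^p_\sigma(\pi)}:\norm f_{\HH_n}\le1\bigr\}\ge\sqrt{n/q}.
\]
Here the norm of a function outside $\LL^p_\sigma(\pi)$ is taken to be infinite.
\end{proposition}
\begin{proof}
Apply Theorem \ref{thm:main} to the Euclidean space $\R^n$. Let $\HH_n$ be the range of $U$, with $\norm{Ue}_{\HH_n}=|e|$. The function $v(w)=V\sigma(\cdot,w)$ is continuous on $\Omega$ and satisfies $|v|\le1$.

Let $K$ be the supremum in the statement, and assume that it is finite. If $|e|=1$ and $Ue=\int\sigma(\cdot,w)h(w)\,d\pi$, then $e=\int vh\,d\pi$. H\"older's inequality gives $1\le\norm h_{L^p(\pi)}\norm{e\cdot v}_{L^q(\pi)}$. Taking the infimum over $h$, we get
\[
1\le K^q\int|e\cdot v|^q\,d\pi .
\]
Average this over $e\in\{\pm n^{-1/2}\}^n$. By Khintchine's inequality, the average of $|e\cdot v|^q$ is at most $(q/n)^{q/2}$. Hence $K\ge\sqrt{n/q}$.
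\end{proof}

\begin{remark}
For $p=2$, the order $\sqrt n$ is optimal. Let $f_1,\dots,f_n$ have norm at most $1$ in $\F$. By weak* compactness they are represented by measures $\mu_j$ of norm at most $1$. Choose $\pi\in P(\Omega)$ with $\pi\ge\frac1n\sum_j|\mu_j|$, and put $h_j=d\mu_j/d\pi$. Then $\sum_j|h_j|\le n$, so $|\sum_je_jh_j|^2\le n\sum_je_j^2|h_j|$. This gives $\norm{\sum_je_jf_j}_{\LL^2_\sigma(\pi)}\le\sqrt n\,|e|$.
\end{remark}

An infinite sum of RKHSs now answers question (2).

\begin{theorem}\label{thm:rkhs}
Let $\X$ be admissible. There is a separable RKHS $\HH\subset\LL^1_\sigma(\pi_0)\subset\F_\sigma(\X,\Omega)$ that is not contained in $\LL^p_\sigma(\pi)$ for any $\pi\in P(\Omega)$ and any $1<p<\infty$. Nor is it contained in a finite sum of such spaces.
\end{theorem}
\begin{proof}
Let $\HH$ consist of the sums $f=\sum_{j\ge1}f_j$ with $f_j\in\HH_{4^j}$ and $\sum_jj^2\norm{f_j}^2_{\HH_{4^j}}<\infty$. Let $\norm f^2_\HH$ be the infimum of the last quantity over all such expansions. By the Cauchy--Schwarz inequality the series converge in $\LL$, and $\norm f_\LL\le4\norm f_\HH$. So $\HH$ is a quotient of a separable Hilbert space and has continuous evaluations. It is a sum of RKHSs in the sense of \citet{shin2024}.

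Suppose that $\HH\subset\LL^p_\sigma(\pi)$. By the closed graph theorem, the inclusion has a finite norm $K$. Since $\norm f_\HH\le j\norm f_{\HH_{4^j}}$, Proposition \ref{prop:finite} gives $2^j\le\sqrt q\,Kj$ for all $j$, which is impossible.

Finally, a finite sum of spaces $\LL^{p_i}_\sigma(\pi_i)$ lies in $\LL^p_\sigma(\pi)$, where $p=\min_ip_i$ and $\pi$ is the average of the $\pi_i$. Indeed, the densities $d\pi_i/d\pi$ are bounded.
\end{proof}

\begin{remark}
The condition $d\ge2$ is necessary. On an interval, Taylor's formula assigns to $f\in\F$ a representing measure $Tf$ in a bounded linear way \citep{siegel2023}. Let $\HH\subset\F$ be an RKHS. The little Grothendieck theorem states that every bounded operator from $C(\Omega)$ to a Hilbert space is bounded for the $L^2(\pi)$ norm, for some $\pi\in P(\Omega)$ \citep{pisier2012}. Applied to the adjoint of $T|_\HH$, restricted to $C(\Omega)$, it gives $\HH\subset\LL^2_\sigma(\pi)$. Thus, on a convex body, every RKHS in $\F$ lies in a random feature space if and only if $d=1$.
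\end{remark}

\subsection{Direct decompositions}
A Banach space $Y$ has \emph{cotype} $r<\infty$ with constant $C$ if
\[
\Bigl(\sum_j\norm{y_j}^r\Bigr)^{1/r}\le C\,\mathbb E\Bigl\lVert\sum_j\epsilon_jy_j\Bigr\rVert
\]
for all finite families in $Y$, where the $\epsilon_j$ are independent random signs. Hilbert spaces and spaces of measures have cotype $2$ with an absolute constant. Subspaces of $L^s$, $1\le s<\infty$, have finite cotype with a constant depending only on $s$. An $\ell^p$ direct sum, $1\le p<\infty$, of spaces of cotype $r$ with a common constant has cotype $\max(p,r)$, by the inequalities of Kahane and Minkowski \citep[see][Chapter 11]{djt1995}.

\begin{proposition}
Let $\X$ be admissible and $1\le p<\infty$. Let $\{Y_i\}_{i\in I}$ be Banach spaces of a common finite cotype with a common constant. Then neither $\F_\sigma(\X,\Omega)$ nor $\LL^1_\sigma(\pi_0)$ is isomorphic to a subspace of the $\ell^p$ direct sum $\bigoplus^p_{i\in I}Y_i$.
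\end{proposition}
\begin{proof}
Theorem \ref{thm:main} with $B=\ell^\infty_n$ gives functions $f_1,\dots,f_n$ of norm at least $1$ such that all sums $\sum_j\pm f_j$ have norm at most $3$. This holds in both $\F$ and $\LL$. So neither space has finite cotype.
\end{proof}

In particular, the sum in Theorem 4.4 of \citet{shin2024} cannot be replaced by an $\ell^p$ direct sum of RKHSs, or of subspaces of $L^1$ spaces, even after an equivalent change of norm.

\subsection{Grothendieck's theorem for the bidisc algebra}
For the disc algebra, \citet{bourgain1984} showed that every bounded operator into $\ell^2$ is $2$-summing and that the dual space has cotype $2$. Both statements fail in two variables.

\begin{theorem}
There is a bounded operator from $\A$ to $\ell^2$ that is not $2$-summing, and $\A^*$ has no finite cotype.
\end{theorem}
\begin{proof}
Suppose that every bounded operator $S:\A\to\ell^2$ is $2$-summing. By the closed graph theorem, its $2$-summing norm is then at most $C\norm S$ for a fixed $C$. By Theorem \ref{thm:bidisc}, the identity of $\ell^2_n$ has $2$-summing norm at most $2C$. Testing on an orthonormal basis shows that this norm is at least $\sqrt n$, a contradiction.

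For the second assertion, apply Theorem \ref{thm:bidisc} to $E=\ell^1_n$. The adjoint $S^*$ embeds $\ell^\infty_n$ in $\A^*$ with distortion at most $1+\varepsilon$.
\end{proof}

\section{Conclusion and Future Work}
On a solid domain of dimension at least two, the hypothesis space of one-layer ReLU$^k$ networks has every finite-dimensional normed space as a direct summand, with a uniform constant. This already happens within one separable block of the decomposition of \citet{shin2024}. As a result, networks contain kernel classes that no fixed distribution of neurons can represent with square-integrable weights.

Several questions remain. The construction uses many widely separated scales, and we have not estimated how many neurons or sample points it needs for a given $B$. The sample points lie near two boundary points of $\X$, and we do not know whether an RKHS in $\F$ can still escape all random feature spaces after restriction to a compact subset of the interior. Finally, the proof uses the singularity of the activation, so smooth activations with bounded parameters are not covered.

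\end{document}
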